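# The Work Complexity of Strongly Convex Learning with φ-Divergence Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust optimization (DRO) over a φ-divergence ball of radius $\rho$, for $N$ nonnegative, smooth, strongly convex losses with condition number $\kappa$. The growing-subsample method of Ghosh, Squillante and Wollega reaches error $\epsilon$ with work of order about $1/\epsilon$. The best later linear rate for this problem costs $N\sqrt\kappa\log(1/\epsilon)$ loss evaluations. We determine the complexity up to logarithmic factors when the optimal multiplier of the divergence constraint is at least a constant fraction of the optimal value. For a divergence of order $q\ge1$ it is
$$(N+\sqrt{N\kappa})\log(1/\epsilon)+\big(\rho N^{q+2}\kappa^q\big)^{1/(2q+1)}.$$
The first term is the cost of empirical risk minimization. The second does not depend on $\epsilon$. It equals $\rho^{1/5}N^{4/5}\kappa^{2/5}$ for the $\chi^2$ divergence and $N(\rho\kappa)^{1/3}$ for the Kullback–Leibler divergence. The upper bound comes from an accelerated method that caps the adversary's weights, and the lower bound holds for all randomized algorithms.

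## 1 Introduction

Let $l_n(\theta)$, $n=1,\dots,N$, be the losses of a model on $N\ge2$ training examples, with $\theta$ in a closed convex set $\Theta\subseteq\mathbb R^d$. Write a distribution on the examples as $s/N$, and set
$$D(s)=\frac1N\sum_n\phi(s_n),\qquad \mathcal S=\Big\{s\ge0:\ \frac1N\sum_ns_n=1,\ D(s)\le\rho\Big\}.$$
The DRO problem is
$$R^*=R(\theta^*)=\min_{\theta\in\Theta}R(\theta),\qquad R(\theta)=\max_{s\in\mathcal S}\frac1N\sum_ns_nl_n(\theta).\tag{1}$$
We take $0<\rho\le1$. A larger fixed radius is covered by rescaling $\phi$.

**DRO and Empirical Risk Minimization:** Problem (1) acts as a variance regularizer and can generalize better than empirical risk minimization (ERM) [13]. The cost of ERM is well understood. For $\mu$-strongly convex, $L$-smooth losses and $\kappa=L/\mu$, about $(N+\sqrt{N\kappa})\log(1/\epsilon)$ evaluations are sufficient and essentially necessary [1, 16]. In (1) the weights are unknown, and a few of them can be polynomially large in $N$.

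**Goal:** We want the optimal tradeoff between work and error for (1) with strongly convex losses. The *work* $W$ is the number of evaluations of a pair $(l_n(\theta),\nabla l_n(\theta))$ at points of $\Theta$.

**Related Work:** Ghosh, Squillante and Wollega [8] take gradient steps on geometrically growing subsamples. Their main result (Theorem 6 there) bounds work times expected error at iteration $t$ by a multiple of $t\nu^{t\delta}$, where $\nu$ is the growth factor and $\delta>0$ is small. This means work about $\epsilon^{-1/(1-\delta)}$, until the subsample exhausts the data.

Multilevel gradient estimators followed [7, 10]. Levy et al. [10] need $\tilde O(\epsilon^{-3})$ evaluations for convex Lipschitz losses on a $\chi^2$ ball. Carmon and Hausler [3] need $\tilde O(N\epsilon^{-2/3}+\sqrt N\epsilon^{-1})$ for weakly smooth convex losses and any divergence.

The closest linear rates are the following two.

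- Lan and Zhang [9] use $O(N\sqrt\kappa\log(1/\epsilon))$ evaluations for any uncertainty set. Each of their steps solves a saddle problem involving all $N$ gradients.
- Mehta, Diakonikolas and Harchaoui [12] give a stochastic method for the penalized problem. Their bound contains the term $s_{\max}\kappa\log(1/\epsilon)$, where $s_{\max}$ is the largest feasible weight. For a $\chi^2$ ball of fixed radius, $s_{\max}$ is of order $\sqrt N$.

Our proofs use several existing ideas: Lagrangian duality for (1) [2], smoothing [14], and accelerated proximal steps solved by variance reduction [6, 11, 17]. Accelerating over regions in which the weights are stable is the idea of ball-oracle methods [3, 5]. Damping the momentum after an overlong step comes from [4].

Our lower bound adapts the randomly rotated and permuted chains of [5, 16]. Carmon et al. [5] obtained in this way a bound of order $N(L/\epsilon)^{1/3}$ for the maximum loss, whose exponent reappears in our case $q=1$. Related chains are used for sums of generalized smooth functions in [15].

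**Our Contributions:** Define
$$B(\rho,\kappa)=(\rho N^2)^{1/(2q+1)}(N\kappa)^{q/(2q+1)},\tag{2}$$
where $q$ is the order of $\phi$ (Assumption 1). Let $\alpha^*$ be the optimal multiplier of the divergence constraint.

Theorem 5 gives an algorithm with work $\tilde O\big(B(\rho,\kappa)+(N+\sqrt{N\kappa})\log(1/\epsilon)\big)$ whenever $R^*=O(\alpha^*)$. The hidden logarithms are bounded independently of $\epsilon$. The algorithm does not need to know $\alpha^*$, and the theorem gives an explicit bound for every value of $\alpha^*$, including zero.

Theorem 6 shows that both terms are necessary. For a $\chi^2$ ball of fixed radius and $\kappa=N$, the known linear rates cost at least $N^{3/2}\log(1/\epsilon)$. The true complexity is $N^{6/5}+N\log(1/\epsilon)$, up to logarithms.

The new device is to restrict the adversary, not the iterate. Each weight is capped at twice its current value plus a level $b$. A step that runs into a cap lowers the potential by an amount proportional to $b^q$, so such steps are rare. Balancing their number against the cost of larger caps gives (2). All proofs are in the supplement.

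## 2 Algorithm and Analysis

**Assumption 1.** The function $\phi$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$. It has *order* $q\ge1$: for some $C_\phi\ge1$,
$$\phi''(s)\ge(1+s)^{q-2}/C_\phi\quad(s>0),\qquad \phi''(s)\le C_\phi s^{q-2}\quad(s\ge1).$$

The Kullback–Leibler (KL) divergence has order 1 and $\chi^2$ has order 2. The Cressie–Read divergence of index $q\in(1,2)$ has order $q$, as does $(s-1)^2+|s-1|^q$ for $q>2$. The letters $c,C$ denote positive constants that depend only on $\phi$.

**Assumption 2.** Each $l_n$ is nonnegative, $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$.

For a penalty $a\ge0$ and a vector of caps $u$, define
$$\Phi_a(\theta,s)=\frac1N\sum_ns_nl_n(\theta)+a\big(\rho-D(s)\big),$$
$$R_a(\theta)=\max_{s\in\mathcal S}\Phi_a(\theta,s),\qquad R_{a,u}(\theta)=\max_{s\in\mathcal S,\ s\le u}\Phi_a(\theta,s).$$
All three are $\mu$-strongly convex in $\theta$. The function $R_a$ is nondecreasing in $a$, and $R\le R_a\le R+a\rho$. For $a>0$ its maximizer $s_a(\theta)$ is unique, and therefore continuous in $\theta$.

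The largest Lagrange multiplier of the divergence constraint at $\theta^*$ is
$$\alpha^*=\max\{a\ge0:\ R_a(\theta^*)=R^*\}.$$
Taking $s=\mathbf 1$ shows that $\rho\alpha^*\le R^*$.

For $\zeta=(\alpha,\lambda)$ with $\alpha>0$, let
$$F_u(\theta,\zeta)=\alpha\rho+\lambda+\frac1N\sum_nf_n(\theta,\zeta),\qquad f_n(\theta,\zeta)=\max_{0\le s\le u_n}\big\{s(l_n(\theta)-\lambda)-\alpha\phi(s)\big\}.$$
Given $a>0$ and $U>0$, put
$$\Lambda=\frac Ua+\phi(0),\qquad \Gamma=1+3C_\phi\big(\Lambda+C_\phi\log(3N)\big),\qquad \tau=\frac1{N\Gamma\kappa}.\tag{3}$$

**Proposition 1.** *Let $2\le u_n\le3N$ for all $n$.*

*(i) $F_u$ is jointly convex and differentiable, and $R_{a,u}(\theta)=\min_{\alpha\ge a,\lambda}F_u(\theta,\zeta)$. The sublevel sets of this minimization are compact. If $\alpha\ge a$ and $F_u(\theta,\zeta)\le U$, then $\lambda\le\Lambda\alpha$.*

*(ii) If $\lambda\le\Lambda\alpha$, then $f_n(\cdot,\zeta)$ is convex and $\Gamma Lu_n$-smooth.*

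*(iii) Let $x,\theta\in\Theta$, $R_a(x)\le U$ and $s=s_a(x)$. For $0\le\gamma\le\tau$,*
$$R_a(x+\gamma(\theta-x))\le(1-\gamma)R_a(x)+\gamma\,\Phi_a(\theta,s).\tag{4}$$
*Consequently,*
$$\Phi_a(\theta,s)\ge R_a(x)-\big(R_a(x)-\min\nolimits_\Theta R_a\big)/\tau.\tag{5}$$

The algorithm runs in phases. A phase starts from a point $x$, a penalty $a$ and an error bound $\Delta$. It sets $U=R_a(x)+6\Delta$, computes (3), and fixes
$$\rho'=\frac{\Delta}{8a},\qquad b=\max\Big\{2,\Big(\frac{\rho'^2N^3}{\Gamma\kappa}\Big)^{\frac1{2q+1}}\Big\},\qquad \omega=\min\Big\{\frac12,\sqrt{\frac N{\Gamma\kappa b}}\Big\},\qquad g=\frac{a(b/2)^q}{64C_\phi N},$$
$$\sigma=\min\Big\{\frac{\omega\tau\Delta}{16},\frac g2\Big\},\qquad\delta=\frac{\tau\sigma^2}{100\Delta},\qquad T=\Big\lceil\frac{16\Delta}g+\frac8\omega\log\frac{16}\tau\Big\rceil+1.\tag{6}$$
We will see that $\rho'\le\rho\le1$ in every phase. Hence $b\le N$, and the caps below lie in $[2,3N]$.

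---

**Algorithm 1: Capped-Weight Accelerated Descent**

**Given:** $\theta_0\in\Theta$ and $0<\epsilon\le R(\theta_0)$.

Set $x\leftarrow\theta_0$, $a\leftarrow R(\theta_0)/\rho$ and $\Delta\leftarrow2R(\theta_0)$. While $\Delta>\epsilon$, run the following phase.

1. Fix the parameters (6) and set $v\leftarrow x$.
2. Repeat $T$ times:
   - (a) Set $u\leftarrow2s_a(x)+b\mathbf 1$.
   - (b) Find $w\in\Theta$ that minimizes, to within $\delta$,
   $$Q(w)=R_{a,u}\big((1-\omega)x+\omega w\big)+\tfrac{\mu(1-\omega)}2\|w-v\|^2.$$
   - (c) Set $x^+\leftarrow(1-\omega)x+\omega w$ and $v^+\leftarrow w+\omega(1-\omega)(x-w)$.
   - (d) Let $\gamma$ be the largest of $\frac12,\frac14,\dots$ with $J(\gamma)\ge0$, where
   $$J(\gamma)=(1-\gamma)R_a(x)+\gamma R_{a,u}(x^+)-R_a\big(x+\gamma(x^+-x)\big).$$
   - (e) Set $(x,v)\leftarrow(x,v)+\frac\gamma2(x^+-x,\ v^+-v)$.
3. If $a\big(\rho-D(s_a(x))\big)\le\Delta/4$, halve $\Delta$. Otherwise halve $a$.

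**Return** $x$.

---

Within a phase, let $\theta_a$ minimize $R_a$ over $\Theta$. We use the potential
$$\Psi=R_a(x)-R_a(\theta_a)+\tfrac\mu2\|v-\theta_a\|^2.$$

### 2.1 Solving the Capped Subproblem

For fixed $\zeta$, step 2(b) is a smooth finite sum with condition number $O(N)$. It remains to search over the two scalars in $\zeta$.

**Proposition 2.** *If $\rho'\le1$ and $\Psi\le2\Delta$, step 2(b) can be carried out with expected work $O(N\log^3(N\Gamma\kappa))$. The returned point always has the required accuracy.*

Each evaluation in Algorithm 1 is accompanied by $O(d+\log N)$ arithmetic operations, at most one projection onto $\Theta$ on average, and one scalar maximization. The algorithm also solves $O(W/N)$ convex problems in at most two scalar variables, each defined by $N$ stored loss values. We treat these as solved exactly, which is the convention of [8] for its inner maximization.

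### 2.2 Capped Approximation of $R_a$

The function $R_{a,u}$ is a lower model of $R_a$ that is exact at $x$. When it becomes inexact along the step, a shorter step makes a definite gain.

**Proposition 3.** *Suppose $\rho'\le1$ and $\Psi\le2\Delta$. Step 2(d) ends after at most $\log_2(2/\tau)$ trials, and $J(\gamma/2)\ge0$. If $\gamma<1/2$, then $J(\gamma/2)\ge g/4$.*

### 2.3 Convergence of Algorithm 1

Up to a small error, each step either contracts $\Psi$ at the accelerated rate or lowers it by $g/4$.

**Proposition 4.** *If a phase starts with $\rho'\le1$ and $R_a(x)-R^*\le\Delta$, then $\Psi\le2\Delta$ throughout the phase. At its end, $R_a(x)-R_a(\theta_a)\le\tau\Delta/4$.*

**Theorem 5.** *Under Assumptions 1 and 2, let*
$$\chi=1+\frac{R^*}{\max\{\alpha^*,\epsilon/\rho\}},\qquad K=\log\frac{2R(\theta_0)}\epsilon,\qquad K_0=\log\frac{2R(\theta_0)}{\max\{\rho\alpha^*,\epsilon\}}.$$
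*With probability one, Algorithm 1 returns $x$ with $R(x)-R^*\le\epsilon$. Its work satisfies*
$$\mathbb E[W]\le C\log^5(N\chi\kappa)\Big[\big(N+\sqrt{N\chi\kappa}\big)K+B(\rho,\chi\kappa)\,K_0\Big].$$

If $\alpha^*>0$, both $\chi$ and $K_0$ stay bounded as $\epsilon\to0$.

To interpret $\chi$, take $\phi(s)=(s-1)^2/2$ and suppose the worst-case weights at $\theta^*$ are positive. Let $\bar l$ and $\varsigma>0$ be the mean and standard deviation of the losses there. Then $\alpha^*=\varsigma/\sqrt{2\rho}$, and
$$R^*/\alpha^*=2\rho+\sqrt{2\rho}\;\bar l/\varsigma.$$
So $\chi=O(1)$ as soon as the coefficient of variation of the losses is at least of order $\sqrt\rho$.

The analysis in [8] assumes that the losses are not all equal and that
$$\rho<\bar\rho:=\big(1-\tfrac1N\big)\phi\big(\tfrac N{N-1}\big)+\tfrac1N\phi(0).$$
In that regime the term $B$ is absorbed, and no growth condition on $\phi$ is needed.

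**Corollary 1.** *Suppose Assumption 2 holds, $\rho<\bar\rho$, and the $l_n(\theta^*)$ are not all equal. Replace the order condition in Assumption 1 by the condition that $\phi''$ is bounded away from zero on bounded intervals. Then $\alpha^*>0$, and error $\epsilon$ is reached with*
$$\mathbb E[W]\le C\log^5(N\chi\kappa)\,\big(N+\sqrt{N\chi\kappa}\big)K,\qquad\chi\le1+R^*/\alpha^*.$$

### 2.4 Optimality

**Theorem 6.** *Under Assumption 1 there are constants $C_0,c_0>0$, depending only on $\phi$, with the following property. Let $N\ge C_0$, $\kappa\ge2$, $0<\rho\le1$ and $K\ge C_0\log(N\kappa)$. Consider the instances, in any dimension, that satisfy Assumption 2, in which $\Theta$ is a Euclidean ball and $R^*\le C_0\alpha^*$.*

*Suppose a randomized algorithm, on every such instance, returns $\theta\in\Theta$ with $R(\theta)-R^*\le e^{-K}R(\theta_0)$ with probability at least $2/3$. Then on some such instance*
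$$\mathbb E[W]\ge\frac{c_0}{\log N}\Big[\big(N+\sqrt{N\kappa}\big)K+B(\rho,\kappa)\Big].$$

The radius of the ball may be taken arbitrarily large. The instances that force the term $B$ are already hard at constant relative error.

## 3 Consequences for Standard Divergences

The table lists work bounds for fixed $\rho$ and $\chi=O(1)$, without logarithmic factors other than $K$.

| Method | Work | At $\kappa=N$ |
|---|---|---|
| Lan and Zhang [9] | $N\sqrt\kappa\,K$ | $N^{3/2}K$ |
| Mehta et al. [12], $\chi^2$ ball with a penalty | $(N+\sqrt N\kappa)K$ plus a further term | at least $N^{3/2}K$ |
| Theorems 5 and 6, $\chi^2$ | $N^{4/5}\kappa^{2/5}+(N+\sqrt{N\kappa})K$ | $N^{6/5}+NK$ |
| Theorems 5 and 6, KL | $N\kappa^{1/3}+(N+\sqrt{N\kappa})K$ | $N^{4/3}+NK$ |

At $\kappa=N$ we have $B=N(\rho N)^{1/(2q+1)}$. Thus $\rho\asymp1/N$ is the threshold beyond which robustness can add to the cost.

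**In Summary.** When $\chi$ is bounded, robust learning costs what ERM costs plus a one-time charge $B(\rho,\kappa)$, up to logarithms. We do not claim that the dependence on $\chi$ is optimal. When $\alpha^*=0$, Theorem 5 is polynomial in $1/\epsilon$, and [9] may use fewer evaluations. Our bounds also concern budgets of at least one pass over the data, whereas [8, 10] give guarantees for smaller budgets under variance or boundedness assumptions.

# Supplement

## A Proofs of Results

Sections A.1–A.4 prove the upper bound, and Section A.5 proves the lower bound.

Assumption 1 implies that $\phi(s)/s\to\infty$ and that, for $s\ge1$,
$$\phi'(s)\le C_\phi s^{q-1}\log s,\qquad\phi(s)\le C_\phi s^q\log s,\qquad s\phi'(s)\le C(1+\phi(s)).\tag{7}$$
The first two bounds follow by integration. For the third, $s\phi'(s)-\phi(s)=\int_1^sy\phi''(y)\,dy\le Cs^q$, while $\phi(s)=\int_1^s(s-y)\phi''(y)\,dy\ge cs^q$ for $s\ge2$.

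### A.1 Duality and Smoothness

**Proof of Proposition 1:** (i) Each $f_n$ is a maximum of jointly convex functions of $(\theta,\zeta)$. The maximizer is unique, so $f_n$ is differentiable by Danskin's theorem. The formula for $R_{a,u}$ is Lagrangian duality with Slater point $s=\mathbf 1$, where the divergence constraint has multiplier $\alpha-a$.

Substituting $s=1$, $s=0$ and $s=2$ in every $f_n$ gives
$$F_u\ge\alpha\rho,\qquad F_u\ge\lambda-\alpha\phi(0),\qquad F_u\ge-\lambda-\alpha\phi(2).$$
These bounds give compactness. If $F_u\le U$ and $\alpha\ge a$, the second gives $\lambda\le U+\alpha\phi(0)\le\Lambda\alpha$.

(ii) Let $s(z)$ maximize $s(z-\lambda)-\alpha\phi(s)$ over $[0,u_n]$, so that $\nabla_\theta f_n=s(l_n)\nabla l_n$. The function $s(\cdot)$ is Lipschitz, and it is constant on either side of the interval where $0<s(z)<u_n$. On that interval $z=\lambda+\alpha\phi'(s)$. Assumption 1 and (7) then give
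$$z\,s'(z)=\frac{\lambda/\alpha+\phi'(s)}{\phi''(s)}\le C_\phi(1+s)\big(\Lambda+C_\phi\log(3N)\big)\le\frac{(\Gamma-1)u_n}2.$$
A nonnegative $L$-smooth function satisfies $\|\nabla l_n\|^2\le2Ll_n$. So the pointwise Lipschitz constant of $s(l_n)\nabla l_n$ is everywhere at most $u_nL+(\Gamma-1)u_nL$.

(iii) Take $u=N\mathbf 1$, for which $R_{a,u}=R_a$, and let $\zeta$ attain the minimum in (i) at $x$. By (i) and (ii), $F_u(\cdot,\zeta)$ is smooth with constant $N\Gamma L=\mu/\tau$.

On $\mathbb R^d$ we have $F_u(\cdot,\zeta)\ge R_a\ge\Phi_a(\cdot,s)$, with equality at $x$. The two outer functions therefore have the same gradient $G$ at $x$. For $\gamma\le\tau$,
$$R_a(x+\gamma(\theta-x))\le R_a(x)+\gamma\Big[\langle G,\theta-x\rangle+\tfrac\mu2\|\theta-x\|^2\Big].$$
By strong convexity, the bracket is at most $\Phi_a(\theta,s)-R_a(x)$. This proves (4), and the choice $\gamma=\tau$ gives (5). $\square$

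### A.2 Solving the Capped Subproblem

We use the following case of the convergence theorem for Prox-SVRG with importance sampling [17].

> Let the objective on $\Theta$ be $\frac m2\|w-v\|^2$ plus the average of $N$ convex functions whose smoothness constants average at most $4Nm$. Then an epoch of $O(N)$ gradient evaluations and projections multiplies the expected optimality gap by at most $0.9$.

We also need ternary search with inexact values.

**Lemma 7.** *Let $h$ be convex on a compact interval, with $\sup h-\inf h\le2M$. Suppose estimates in $[h(y),h(y)+\eta]$ are available. For $r\ge2$, one can choose $2r$ points adaptively so that the smallest estimate is at most $\inf h+(r+1)\eta+4M(2/3)^r$.*

*Proof.* Rescale the interval to $[0,1]$. In each round, estimate $h$ at the two trisection points and discard the outer third next to the larger estimate. By convexity, every discarded value is at least the value at the adjacent trisection point minus $\eta$. After $r$ rounds the remaining interval $I$ has length $\ell=(2/3)^r<1/2$, and $\inf_Ih\le\inf h+r\eta$.

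Take $y\in I$, and by symmetry assume $y\le1/2$. The right endpoint $y'$ of $I$ is less than 1, so it was evaluated. Convexity on $[y,1]$ gives $h(y')\le h(y)+4M\ell$. $\square$

**Proof of Proposition 2:** Put $m=\mu(1-\omega)\ge\mu/2$ and
$$H(w,\zeta)=F_u\big((1-\omega)x+\omega w,\zeta\big)+\tfrac m2\|w-v\|^2.$$
Then $Q(w)=\min_{\alpha\ge a,\lambda}H(w,\zeta)$. Let $(w^\circ,\zeta^\circ)$ be a joint minimizer, with value $Q^\circ$.

If $\lambda\le\Lambda\alpha$, the smoothness constants in $w$ of the $N$ summands average at most
$$\omega^2\Gamma L(2+b)\le2N\mu\le4Nm.$$
In that case $H(\cdot,\zeta)$ is $5Nm$-smooth.

*The initial gap.* Strong convexity of $R_a$ gives
$$\tfrac m2\|x-v\|^2\le\mu\|x-\theta_a\|^2+\mu\|v-\theta_a\|^2\le2\Psi\le4\Delta.$$
Since $s_a(x)\le u$, we have $R_{a,u}(x)=R_a(x)$ and $R_{a,u}\ge\Phi_a(\cdot,s_a(x))$. Together with (5), this gives
$$R_a(x)-2\Delta/\tau\le Q^\circ\le Q(x)\le R_a(x)+4\Delta\le U.\tag{8}$$
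The last inequality uses $R_a(x)\le R_a(\theta_a)+2\Delta$. As $\tau\le1/2$, it follows that $Q(x)-Q^\circ\le4\Delta/\tau$. Proposition 1(i) also gives $\lambda^\circ\le\Lambda\alpha^\circ$.

*Localizing $\zeta^\circ$.* Let $G=\nabla_wH(w^\circ,\zeta^\circ)$. Optimality of $w^\circ$ gives $\langle G,x-w^\circ\rangle\ge0$. Joint convexity of $F_u$ and optimality of $\zeta^\circ$ give
$$Q(x)-Q^\circ\ge\langle G,x-w^\circ\rangle+\tfrac m2\|x-w^\circ\|^2.$$
By smoothness,
$$H(x,\zeta^\circ)-Q^\circ\le5N\big(Q(x)-Q^\circ\big)\le M:=20N\Delta/\tau.$$
Thus $\zeta^\circ$ lies in the compact convex set
$$Z=\{\zeta:\ \alpha\ge a,\ \lambda\le\Lambda\alpha,\ H(x,\zeta)\le Q(x)+M\},$$
which is determined by the stored values $l_n(x)$. The function $V(\zeta)=\min_{w\in\Theta}H(w,\zeta)$ is convex, and on $Z$ it satisfies $Q^\circ\le V(\zeta)\le H(x,\zeta)\le Q^\circ+2M$.

*Evaluating $V$.* For $\zeta\in Z$, run Prox-SVRG from $x$. After each epoch, use one pass and one projection to compute
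$$\max_{w'\in\Theta}\Big\{\langle\nabla_wH(w,\zeta),w-w'\rangle-\tfrac m2\|w-w'\|^2\Big\}.$$
By strong convexity, this number is at least the optimality gap of $w$. It is at most $5N$ times that gap, as one sees by moving a fraction $1/(5N)$ of the way to the maximizer. Stop when it is at most $\eta$. Markov's inequality bounds the expected number of epochs by $O(\log(NM/\eta))$.

*The search.* Apply Lemma 7 in $\lambda$ on each section of $Z$. Apply it again in $\alpha$ to the minimum of $V$ over the section, which is a convex function of $\alpha$. With a suitable $r=O(\log(M/\delta))$ and $\eta=\delta/(2(r+1)^2)$, we obtain a computed pair with
$$Q(w)\le H(w,\zeta)\le Q^\circ+\delta.$$
This takes $4r^2$ evaluations of $V$. Finally, $\Delta/g\le CN$ and $1/\omega\le2\sqrt{\Gamma\kappa}$, so $M/\delta$ is bounded by a polynomial in $N\Gamma\kappa$. $\square$

### A.3 Capped Approximation of $R_a$

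**Proof of Proposition 3:** Write $s=s_a(x)$ and $x_\gamma=x+\gamma(x^+-x)$. The function $J$ is concave, and $J(0)=0$. By (4) and $\Phi_a(\cdot,s)\le R_{a,u}$, we have $J\ge0$ on $[0,\tau]$. This bounds the number of trials, and concavity gives $J(\gamma/2)\ge0$.

Now suppose $\gamma<1/2$, so that $J(1/2)<0$. If $s_a(x_{1/2})\le u$ held, then $R_a$ and $R_{a,u}$ would agree at both $x$ and $x_{1/2}$. Convexity of $R_{a,u}$ would then give $J(1/2)\ge0$. So some cap is exceeded at $x_{1/2}$.

By continuity there is $\gamma'\in(0,1/2)$ such that $s'=s_a(x_{\gamma'})$ satisfies $s'\le u$, with $s'_n=u_n$ for some $n$. Then
$$R_a(x_{\gamma'})=\Phi_a(x_{\gamma'},s')\le(1-\gamma')\Phi_a(x,s')+\gamma'R_{a,u}(x^+),$$
and so $J(\gamma')\ge\frac12\big[R_a(x)-\Phi_a(x,s')\big]$.

Next use $R_a(x)=\Phi_a(x,s)\ge\Phi_a(x,\frac{s+s'}2)$. Every coordinate contributes a nonnegative second difference of $\phi$. Keeping only coordinate $n$,
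$$R_a(x)-\Phi_a(x,s')\ge\frac aN\Big[\phi(s_n)+\phi(u_n)-2\phi\big(\tfrac{s_n+u_n}2\big)\Big]\ge\frac aN\int_{3u_n/4}^{u_n}(u_n-y)\phi''(y)\,dy.$$
The last step uses $s_n\le u_n/2$. On the range of integration, $\phi''(y)\ge2^{-q}u_n^{q-2}/C_\phi$. Since $u_n\ge b$, we obtain $J(\gamma')\ge g$.

Because $J(2\gamma)<0$, concavity forces $\gamma'<2\gamma$. If $\gamma'\ge\gamma/2$, interpolation between $0$ and $\gamma'$ gives $J(\gamma/2)\ge g/4$. Otherwise, interpolation between $\gamma'$ and $\gamma$ gives $J(\gamma/2)\ge g/2$. $\square$

### A.4 Convergence of Algorithm 1

**Proof of Proposition 4:** At the start of the phase, $v=x$ and $R_a(\theta_a)\ge R^*$. Strong convexity then gives $\Psi\le2\Delta$. Consider any step that begins with $\Psi\le2\Delta$.

Put $\omega'=\omega(1-\omega)$. The function $Q$ is strongly convex with modulus $\mu(1-\omega)+\mu\omega^2=\mu(1-\omega')$. Using also the strong convexity of $R_{a,u}$ and the bound $R_{a,u}\le R_a$,
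$$\begin{aligned}Q^\circ+\tfrac{\mu(1-\omega')}2\|w^\circ-\theta_a\|^2\le Q(\theta_a)\le{}&(1-\omega)R_a(x)+\omega R_a(\theta_a)\\&-\tfrac{\mu\omega'}2\|x-\theta_a\|^2+\tfrac{\mu(1-\omega)}2\|v-\theta_a\|^2.\end{aligned}$$
Let $v^\circ=(1-\omega')w^\circ+\omega'x$. Convexity of the squared norm yields
$$Q^\circ-R_a(\theta_a)+\tfrac\mu2\|v^\circ-\theta_a\|^2\le(1-\omega)\Psi.$$
By (8), this implies $\frac\mu2\|v^\circ-\theta_a\|^2\le3\Delta/\tau$.

The computed point satisfies $R_{a,u}(x^+)\le Q^\circ+\delta$ and $\frac\mu2\|v^+-v^\circ\|^2\le\frac\mu2\|w-w^\circ\|^2\le2\delta$. Since $3\delta+2\sqrt{6\Delta\delta/\tau}\le\sigma$, we get
$$R_{a,u}(x^+)-R_a(\theta_a)+\tfrac\mu2\|v^+-\theta_a\|^2\le(1-\omega)\Psi+\sigma.$$
By the definition of $J$, convexity of the squared norm and Proposition 3, the potential after step 2(e) satisfies
$$\Psi_{\rm new}\le\Psi-\tfrac\gamma2(\omega\Psi-\sigma)-J(\gamma/2)\le\Psi-\tfrac14\min\{\omega\Psi,g\}+\tfrac\sigma4.$$

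If $\Psi\ge\tau\Delta/8$, the potential therefore drops by at least $\frac18\min\{\omega\Psi,g\}$. If $\Psi<\tau\Delta/8$, then $\Psi_{\rm new}\le\tau\Delta/4$. So the bound $\Psi\le2\Delta$ persists, and the bound $\Psi\le\tau\Delta/4$ persists once it is reached.

While $\Psi$ remains at least $\tau\Delta/8$, at most $16\Delta/g$ steps can lower it by $g/8$. At most $(8/\omega)\log(16/\tau)$ steps can contract it by the factor $1-\omega/8$. Hence $T$ steps suffice. $\square$

**Proof of Theorem 5:** We show that, initially and after every phase,
$$R_a(x)-R^*\le\Delta,\qquad a\ge\max\Big\{\frac{\alpha^*}4,\frac\Delta{8\rho}\Big\}.\tag{9}$$
This holds initially, because $R_a(\theta_0)\le2R(\theta_0)$ and $\rho\alpha^*\le R^*\le R(\theta_0)$. The second inequality gives $\rho'\le\rho$.

At step 3, let $s=s_a(x)$ and $e=a(\rho-D(s))$. Proposition 4 and (5) give
$$\Phi_a(\theta^*,s)\ge R_a(x)-\Delta/4.$$

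Suppose $e\le\Delta/4$. Then $R^*\ge\Phi_a(\theta^*,s)-e\ge R_a(x)-\Delta/2$, so halving $\Delta$ preserves (9).

Suppose instead $e>\Delta/4$. Then $a\rho>\Delta/4$. Also $2a>\alpha^*$, because otherwise
$$R^*=R_{2a}(\theta^*)\ge\Phi_a(\theta^*,s)+e>R_a(x)\ge R^*.$$
Since $R_{a/2}\le R_a$, halving $a$ preserves (9).

It follows that $\Delta$ is halved $O(K)$ times and $a$ is halved $O(K_0)$ times, where $K_0\le K$. The output satisfies $R(x)-R^*\le R_a(x)-R^*\le\epsilon$.

It remains to bound the work. By (9) and $\Delta>\epsilon$, every phase has $U/a\le(R^*+7\Delta)/a\le C\chi$. Hence $\Gamma\le C\chi\log N$. The choice of $b$ in (6) gives
$$NT\le C\Big[\frac{\rho'N^2}{b^q}+N+\sqrt{N\Gamma\kappa b}\Big]\log\frac{16}\tau\le C\Big[N+\sqrt{N\Gamma\kappa}+B(\rho',\Gamma\kappa)\Big]\log\frac{16}\tau.$$
By Propositions 2 and 3, the expected work of a phase is at most
$$C\log^5(N\chi\kappa)\Big[N+\sqrt{N\chi\kappa}+(\rho'/\rho)^{1/(2q+1)}B(\rho,\chi\kappa)\Big].$$

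The factors $(\rho'/\rho)^{1/(2q+1)}$ are at most 1, and we claim that they sum to $O(K_0)$. There are $O(K_0)$ phases that halve $a$, and $O(K_0)$ phases that halve a value $\Delta>\rho\alpha^*$. In each remaining phase, (9) gives $\rho'/\rho\le\Delta/(2\rho\alpha^*)\le1/2$, and $\Delta$ is then halved. Those phases contribute a geometric series. $\square$

**Proof of Corollary 1:** Convexity gives $N\bar\rho\le\phi(0)+\phi(2)$. Choose $\bar s>2$ with $\phi(\bar s)>\phi(0)+\phi(2)$. No feasible weight reaches $\bar s$. Replacing $\phi$ beyond $\bar s$ by its second-order Taylor polynomial leaves $\mathcal S$ unchanged, leaves $D$ unchanged on $\mathcal S$, and produces a divergence of order 2.

By (2), $B(\rho,\chi\kappa)$ is a weighted geometric mean of $\rho N^2\le CN$ and $\sqrt{N\chi\kappa}$. The work bound now follows from Theorem 5.

If $\alpha^*=0$, Lagrangian duality gives $R^*=\max_nl_n(\theta^*)$. The losses are not all equal, so some $s\in\mathcal S$ has a zero entry. Jensen's inequality then gives $D(s)\ge\bar\rho>\rho$, a contradiction. $\square$

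### A.5 Optimality

Take $\mu=1$ and $\theta_0=0$. Let $e_1,\dots,e_k$ be a uniformly random orthonormal system in $\mathbb R^d$. Write $x_j=\langle e_j,\theta\rangle$, and set $x_0=1$. Let $\Theta$ be a ball about the origin of any fixed radius at least $\sqrt k$.

Both of our constructions have the form
$$l_n(\theta)=\tfrac12\|\theta\|^2+o_n+\sum_{j:\,\pi(j)=n}h_j(x_{j-1},x_j).\tag{10}$$
The offsets $o_n$ and the *links* $h_j$ are fixed. The assignment $\pi$ is random and independent of the $e_j$. The next lemma is a version of the chain argument of [5, 16].

**Lemma 8.** *Let $\eta>0$, and suppose each $h_j$ with $j\ge2$ vanishes on a neighborhood of $[-\eta,\eta]^2$. Suppose that, given $\pi(1),\dots,\pi(j-1)$, the index $\pi(j)$ is uniform on a set of size at least $N/2$. If $d$ is large enough, any algorithm with expected work at most $Nk/400$ returns, with probability at least $1/2$, a point with $|x_j|\le\eta$ for all $j>k/2$.*

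*Proof.* Stop the algorithm before it exceeds $Nk/64$ queries. By Markov's inequality this changes its output with probability at most $0.16$.

Run the stopped algorithm against a simulated oracle with a counter $i$, initially 0. On a query $(n,\theta)$, the oracle first increases $i$ by one if $i<k$ and $n=\pi(i+1)$. It then answers using only the links $1,\dots,i$ in (10).

A query or output made while the counter equals $i$ depends on the orthonormal system only through $e_1,\dots,e_i$. Each later $e_j$ is conditionally uniform on a unit sphere in dimension $d-i$. By Chebyshev's inequality and a union bound, for large $d$ all these points have $|x_j|\le\eta$ for every $j>i$, except with probability $0.05$. On that event, the links $j\ge i+2$ vanish near each query. The simulated and true answers then coincide.

Call the period spent at one counter value *short* if it is completed within $N/16$ queries. Given the algorithm's random seed and the past, the indices that it tries before hitting $\pi(i+1)$ do not depend on $\pi(i+1)$. So each period is short with probability at most $1/8$.

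Let $k'=\lfloor k/2\rfloor+1$. To complete $k'$ periods within $Nk/64<Nk'/32$ queries, more than half of them must be short. By Markov's inequality this has probability at most $1/4$. The three exceptional probabilities sum to less than $1/2$. $\square$

**Proof of Theorem 6:** Choose $b_0\ge4$ such that $\phi(y)>2y$ for all $y\ge b_0/2$. Jensen's inequality and $\rho\le1$ give
$$\frac1N\sum_{n\in I}s_n<\frac12\qquad\text{for all }s\in\mathcal S\text{ and }|I|\le N/b_0.\tag{11}$$
We prove the two terms of the bound separately. Taking the larger of the two then gives the theorem.

**The term $(N+\sqrt{N\kappa})K$.** Put
$$\beta=\sqrt{32N/\kappa},\qquad k=\Big\lfloor\frac K{12\log(1+\beta)}\Big\rfloor,\qquad y=(1+\beta)^{-3k},\qquad\eta=\frac y{6k}.$$
For large $C_0$ we have $k\ge1$. Use the links
$$h_j=\frac\kappa{16}(x_{j-1}-x_j-3\eta)_+^2.$$
Any sum of distinct links is $\kappa/2$-smooth, so Assumption 2 holds.

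Let $A=\kappa k/16$ and $M=C_1A$, where the constant $C_1\ge2$ is chosen below. Give a fixed set of $\lfloor N/b_0\rfloor$ *high* losses the offset $M$, and give the remaining *low* losses the offset 0. Draw the $\pi(j)$ independently and uniformly from the low indices.

Projecting onto the span of the $e_j$ and clipping each $x_j$ to $[0,1]$ increases no loss. So the unconstrained minimizer $\theta^*$ of $R$ lies in that span and has all $x_j^*\in[0,1]$. In particular $\theta^*\in\Theta$, and the links there sum to at most $A$.

Let $s^*$ be saddle-point weights at $\theta^*$, with multipliers $(\alpha,\lambda)$. If $\alpha=0$, all weight would be on the high losses, contrary to (11). Thus $0<\alpha\le\alpha^*$.

By (11), the common high weight is at most $b_0$, and some low weight is at least $1/2$. Positive weights satisfy $l_n(\theta^*)=\lambda+\alpha\phi'(s_n^*)$. Therefore
$$M-A\le C_2\alpha,\qquad C_2:=\phi'(b_0)-\phi'(1/2).$$
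It follows that $R^*\le R(0)\le M\le2C_2\alpha^*$, so the instance belongs to the class. For every low index,
$$\frac{l_n(\theta^*)-\lambda}\alpha\ge\phi'(1/2)-\frac A\alpha\ge\phi'(1/2)-\frac{C_2}{C_1-1}.$$
Choose $C_1$ so that the right side is at least $\phi'(1/4)$. Then every low weight is at least $1/4$.

Let $S_j=\sum_{i=j}^kx_i^*$. Summing the stationarity equations in the coordinates $j,\dots,k$ gives
$$S_j=\frac{\kappa s^*_{\pi(j)}}{8N}(x^*_{j-1}-x^*_j-3\eta)_+,\qquad\text{so}\qquad x^*_{j-1}\le x^*_j+3\eta+\beta^2S_j.$$
With $E_j=x_j^*+\beta S_j$, this yields $E_{j-1}\le(1+\beta)^2(E_j+3\eta)$. Hence
$$1\le E_0\le(1+\beta)^{3k}(x_k^*+3k\eta),$$
which gives $x_k^*\ge y/2$.

By strong convexity, a point with $|x_k|\le\eta$ has error at least $y^2/18\ge e^{-K/2}/18$. On the other hand, $R(0)\le C\kappa k\le C\kappa^{3/2}K$. For large $C_0$ the error therefore exceeds $e^{-K}R(0)$. Lemma 8 gives, on some instance,
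$$\mathbb E[W]\ge Nk/400\ge c\big(\sqrt{N\kappa}+N/\log N\big)K.$$

**The term $B=B(\rho,\kappa)$.** Let $k=\lfloor c_1B/(N\log N)\rfloor$ for a small constant $c_1\le1/b_0$. If $k=0$ or $B\le\sqrt{N\kappa}$, the bound just proved already covers $B$. Otherwise (2) gives $B\le N^2$, so $1\le k\le N/b_0$.

Let $\pi$ be a uniformly random injection, and let all offsets be zero. Consider the vector $s$ with weight $b$ on the image of $\pi$ and weight $s_0=(N-kb)/(N-k)$ elsewhere. By (11) and continuity, there is $b\in(1,N/(2k))$ with $D(s)=\rho$. Then $s_0\in(1/2,1)$.

By (7) and the bound $\phi(s_0)\le2\phi(1/2)(1-s_0)$,
$$\rho\le C\,\frac kN\,b^q\log N.\tag{12}$$

Put $p=b/N$ and $r_j=3(k-j)+1$, and use the links
$$h_j=\frac1{2p}\big((r_j+2)x_{j-1}-r_jx_j-1\big)_+^2.$$
They satisfy the hypothesis of Lemma 8 with $\eta=1/(12k)$. Each is $18k^2/p$-smooth. By (12), this constant is at most $\kappa/2$ whenever
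$$k^{2q+1}\le c\,\frac{\rho N^{1-q}\kappa^q}{\log N}=c\,\frac{(B/N)^{2q+1}}{\log N}.$$
This holds for small $c_1$, so Assumption 2 is satisfied.

We claim that $\theta^*=\sum_je_j$. At this point every positive part in the links equals 1. The derivative of $\Phi_0(\cdot,s)$ along $e_j$ is $1-r_j+(r_{j+1}+2)=0$ for $j<k$, and $1-r_k=0$ for $j=k$. So the point minimizes $\Phi_0(\cdot,s)$, with value $k$.

The losses there equal $k/2+1/(2p)$ on the image of $\pi$ and $k/2$ elsewhere. Set
$$\hat\alpha=\frac1{2p\,\big(\phi'(b)-\phi'(s_0)\big)}.$$
Then $l_n-\hat\alpha\phi'(s_n)$ does not depend on $n$, so $s$ maximizes $\Phi_{\hat\alpha}$ at this point. Since $D(s)=\rho$, both $R_{\hat\alpha}$ and $R$ equal $k$ there. This proves the claim, and also shows that $R^*=k$ and $\alpha^*\ge\hat\alpha$.

The instance belongs to the class, because (7) gives
$$\frac{R^*}{\alpha^*}\le\frac{2kb}N\big(\phi'(b)-\phi'(s_0)\big)\le C\,\frac kN\big(1+\phi(b)\big)+|\phi'(1/2)|\le C.$$

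A point with $|x_j|\le\eta$ for all $j>k/2$ has error at least $k/16=R^*/16$. Since $R(0)\le9k^2/(2p)\le\kappa/8$, this exceeds $e^{-K}R(0)$. Lemma 8 gives $\mathbb E[W]\ge Nk/400\ge cB/\log N$ on some instance. $\square$
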